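\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\E}{\mathsf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}[2]{\mathsf{1}_{#1}(#2)}
\newcommand{\nY}{Y^{(n)}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}

\title[Limit theorems for an entanglement-assisted queue]{A Short Proof of the Limit Theorems for an Entanglement-assisted Queue, with a Corrected Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Elsayed, Izyumtseva, KhudaBukhsh and Rizk stated a Functional Law of Large Numbers (FLLN) and a Functional Central Limit Theorem (FCLT) for a message queue served with the help of a fast queue of Bell pairs. We derive both from one martingale decomposition, by writing the message queue as its fluid limit evaluated at a random time. We keep their standing assumptions: the queues start empty, the rates are Lipschitz, and an empty message queue has a positive arrival rate and no service. Their additional smoothness assumption for the FCLT is not needed. Their explicit formula for the limiting variance is false in general, and we prove the FCLT with the correct variance, in closed form.
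\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Two nodes that share Bell pairs can exchange classical messages faster than they otherwise could, but stored pairs decay quickly. Elsayed, Izyumtseva, KhudaBukhsh and Rizk \cite{EIKR} model such a link by two queues. Queue $A$ holds the messages. Queue $B$ holds the Bell pairs and evolves on a time scale that is $n$ times shorter. Their main results are an FLLN and an FCLT for the scaled length $\nY_A$ of queue $A$ \cite[Theorems 1 and 2]{EIKR}. The first says that $\nY_A$ converges to the solution $y_A$ of an averaged equation $y_A'=G(y_A)$. The second describes the Gaussian fluctuations around $y_A$.

\medskip
\paragraph{\textbf{Mathematical contributions}}
We give a short proof of both results (Theorems \ref{thm:flln} and \ref{thm:fclt}) under the standing assumptions of \cite{EIKR}, which are recalled in Section~\ref{sec:model}. These include an empty initial state, Lipschitz rates, and a positive arrival rate when queue $A$ is empty. They force $G$ to be positive along the fluid path. We can therefore measure the queue length by the time that the fluid path needs to reach it,
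\[
\theta(y)=\int_0^y\frac{\mathrm{d}x}{G(x)} .
\]
In this coordinate the averaged drift is the constant $1$. Consequently, after a truncation of the rates,
\[
\nY_A(t)=y_A\bigl(t+n^{-1/2}V_n(t)\bigr),
\]
where $V_n$ is a martingale of order one plus a negligible error. The FLLN holds because $y_A$ is Lipschitz. The FCLT follows from the Martingale Central Limit Theorem (MCLT) because $y_A'$ is Lipschitz. The MCLT, which \cite{EIKR} also uses, is the only functional limit theorem that we quote. There are no occupation measures, no tightness or subsequence arguments, and no Gr\"onwall estimates. We never linearise $G$, so we can drop the assumption of \cite[Theorem 2]{EIKR} that the rates are twice continuously differentiable.

One part of the statement has to change. In \cite{EIKR} the limiting variance is first expressed through a solution $F$ of a Poisson equation, and then evaluated with a formula for $F$ given in \cite[Lemma 2]{EIKR}. That formula does not solve the equation in general, and \cite[Theorem 2]{EIKR} is false as printed; Section~\ref{sec:discussion} gives a counterexample. We prove the theorem with the same general expression for the variance, evaluated at a true solution (Lemma~\ref{lem:poisson}).

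\medskip
\paragraph{\textbf{Connection to existing literature}}
The only earlier proof for this model that we know of is the one in \cite{EIKR}. It obtains the FLLN from the averaging theorem of Kurtz \cite{Kurtz}, and approaches the FCLT through hitting time estimates, linearisation and tightness. Kang, Kurtz and Popovic \cite[Theorem 2.11]{KKP} prove a general multiscale FCLT by means of occupation measures and Poisson equations. It requires a continuously differentiable averaged drift, and its hypotheses on the Poisson equation and the fast variable have to be verified for each model.

The closest method to ours is that of Luczak and Norris \cite{LN}. They avoid compactness by adding a corrector to the slow variable, an instance of the perturbed test function method \cite{Kushner}, and they average the quadratic variation with a second corrector. We use both of these ideas. Their fluid limit is completed by Gr\"onwall's inequality, and their Gaussian approximation is only outlined. Their estimates assume bounded jump rates and uniformly bounded mean coupling times for the fast chain, which queue $B$ does not have.

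Our other ingredients are also classical. The corrector comes from Chen's solution of the Stein equation for the Poisson law \cite{Chen}, which Barbour \cite{Barbour} related to the $M/M/\infty$ queue. Lemma~\ref{lem:fast} is a level crossing argument of a kind familiar in queueing theory. The substitution $\theta$ is separation of variables, and it has been used to study the long-time behaviour of one-dimensional growth processes, for example by Keller, Kersting and R\"osler \cite{KKR}. For diffusion limits of service networks with non-smooth rates and no fast variable, see Mandelbaum, Massey and Reiman \cite{MMR}. What we add is the combination of $\theta$ with the corrector, which leaves no integral equation to pass to the limit in, together with the corrected variance.

Section~\ref{sec:model} defines the model. Sections \ref{sec:flln} and \ref{sec:fclt} prove the FLLN and the FCLT. Section~\ref{sec:discussion} examines the formula of \cite{EIKR} and the scope of the method. Appendix~\ref{sec:details} states the standard facts that we quote.

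\medskip
\paragraph{\textbf{Notational conventions}}
We fix $T\in(0,\infty)$ and write $\R_+=[0,\infty)$ and $|x|_T=\sup_{t\le T}|x(t)|$. The letter $C$ denotes finite constants that do not depend on $n$ or on the state. The arrow $\Rightarrow$ denotes weak convergence in the Skorohod space $D([0,T],\R)$. For $u:\R_+\to\R$, let
\[
\|u\|=\sup_y|u(y)|+\sup_{x\ne y}\frac{|u(x)-u(y)|}{|x-y|},
\qquad\text{so that}\quad \|uv\|\le\|u\|\,\|v\| .
\]
For $p\in\{0,1\}$, let $\cC_p$ be the set of functions $f:\R_+\times\N\to\R$ such that $\|f(\cdot,z)\|\le C(1+z)^p$ for some $C$ and all $z$. We often omit the argument $y$.

\section{Stochastic Model}\label{sec:model}

Throughout, we make the standing assumptions of \cite[Section 2]{EIKR}. The constants $\lambda$ and $\mu$ are positive, the functions $r_1,r_3,r_4:\R_+\to\R_+$ are Lipschitz, $r_1(0)>0$, $r_3(0)=r_4(0)=0$, and both queues start empty.

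Let $n\nY_A$ and $\nY_B$ be the two queue lengths. The Markov chain $\nY=(\nY_A,\nY_B)$ starts at $(0,0)$. From the state $(y,z)$ it makes a jump of type $j$ at rate $n\beta_j(y,z)$:
\[
\begin{array}{c|l|c|l}
j&\text{event}&\text{jump}&\beta_j(y,z)\\ \hline
1&\text{message arrives}&(1/n,\,0)&r_1(y)\\
2&\text{Bell pair is created}&(0,\,1)&\lambda\\
3&\text{classical service}&(-1/n,\,0)&r_3(y)\ind{\{0\}}{z}\\
4&\text{assisted service}&(-1/n,\,-1)&r_4(y)z\\
5&\text{Bell pair decays}&(0,\,-1)&\mu z
\end{array}
\]
We construct the chain from independent Poisson random measures $Q_1,\dots,Q_5$ on $\R_+^2$ with Lebesgue intensity. The number of jumps of type $j$ up to time $t$ is
\[
N_j(t)=\int_0^t\!\int_0^\infty \ind{[0,\,n\beta_j(\nY(s-))]}{v}\,Q_j(\mathrm{d}s,\mathrm{d}v).
\]
There is no explosion, since $N_1$ has intensity at most $C(n+N_1)$, $N_2$ is a Poisson process, and $N_3+N_4+N_5\le N_1+N_2$.

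\section{Functional Law of Large Numbers}\label{sec:flln}

Put $a=r_4+\mu$ and $m=\lambda/a$. When $y$ is frozen, queue $B$ is an $M/M/\infty$ queue with stationary law $\pi_y(z)=e^{-m(y)}m(y)^z/z!$. We write $\bar f(y)=\sum_z\pi_y(z)f(y,z)$. The drift of $\nY_A$ and its average are
\[
b(y,z)=r_1(y)-r_3(y)\ind{\{0\}}{z}-r_4(y)z,
\qquad G=\bar b=r_1-r_3e^{-m}-r_4m .
\]
The function $G$ is locally Lipschitz. Let $y_A$ be the solution of
\begin{equation}\label{eq:ode}
y_A'=G(y_A),\qquad y_A(0)=0 .
\end{equation}
We have $G(0)=r_1(0)>0$, and by uniqueness $y_A$ cannot reach a zero of $G$. So $y_A'>0$. Since $G\le r_1$, the solution exists for all time.

\medskip
\paragraph{\textbf{Reduction to bounded rates}}
Let $K=y_A(T+1)$, so that $G>0$ on $[0,K]$. Replace $r_i(y)$ by $r_i(y\wedge K)$ for $i=1,3,4$. This does not change $y_A$ on $[0,T]$, and it does not change the chain until $\nY_A$ exceeds $K$. Since $K>y_A(T)$, the FLLN for the modified chain implies that the two chains agree on $[0,T]$ with probability tending to one. It therefore suffices to prove both theorems for the modified rates. These satisfy
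\begin{equation}\label{eq:bounded}
\|r_1\|+\|r_3\|+\|r_4\|<\infty,\qquad \inf_y G(y)>0 .
\end{equation}
Under \eqref{eq:bounded}, the functions $1/a$, $m$, $e^{-m}$, $G$ and $1/G$ have finite norm, and $b\in\cC_1$. Moreover, $y_A$ is a bijection of $\R_+$ with inverse $\theta(y)=\int_0^y\mathrm{d}x/G(x)$, and both $y_A$ and $y_A'=G(y_A)$ are Lipschitz.

\medskip
The first lemma contains all that we need about the size of queue $B$.

\begin{lemma}\label{lem:fast}
We have $\E\int_0^T(1+\nY_B(s))^3\dd s\le C$ and $\E|\nY_B|_T^3\le Cn$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:fast}]
Let $p_k$ be the expected time that $\nY_B$ spends at $k$ during $[0,T]$. As $\nY_B$ starts at $0$, it jumps from $k+1$ to $k$ at most as often as from $k$ to $k+1$. Taking expectations gives $n\mu(k+1)p_{k+1}\le n\lambda p_k$. Hence $p_k\le T(\lambda/\mu)^k/k!$, which proves the first bound. Next, $|\nY_B|_T^3$ is at most the sum of the upward jumps of $(\nY_B)^3$. That sum has mean $n\lambda\sum_k((k+1)^3-k^3)p_k\le Cn$.
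\end{proof}

Define the Stein operator
\[
\cS\varphi(y,z)=\lambda\varphi(y,z+1)-a(y)z\varphi(y,z).
\]
It does not involve $\varphi(y,0)$, which we always take to be $0$, and it commutes with multiplication by functions of $y$.

\begin{lemma}\label{lem:stein}
Assume \eqref{eq:bounded}, and let $f\in\cC_1$. Then $\|\bar f\|<\infty$, and there is $\varphi\in\cC_0$ such that $f+\cS\varphi=\bar f$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:stein}]
First, $\|\bar f\|\le C\|e^{-m}\|\sum_z(1+z)\|m\|^z/z!<\infty$. Subtracting $\bar f$, we may assume that $\bar f=0$. For $z\ge1$, take Chen's solution
\[
\varphi(y,z)=\frac1{a(y)}\sum_{i\ge0}\frac{(z-1)!}{(z+i)!}\,m(y)^i f(y,z+i).
\]
Since $\|f(\cdot,z+i)\|\le C(z+i)$ and $(z-1)!/(z+i-1)!\le1/i!$, we get $\|\varphi(\cdot,z)\|\le C\|1/a\|e^{\|m\|}$. Thus $\varphi\in\cC_0$. By construction,
\[
az\,\pi_y(z)\varphi(y,z)=\sum_{k\ge z}\pi_y(k)f(y,k)
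\]
for $z\ge1$, and this also holds for $z=0$ because $\bar f=0$. Subtract this identity from the one for $z+1$, and use $a(y)(z+1)\pi_y(z+1)=\lambda\pi_y(z)$. The result is $\cS\varphi=-f$.
\end{proof}

We now come to the martingale decomposition. For functions $w(y)$ and $\varphi(y,z)$, put
\begin{equation}\label{eq:q}
\begin{aligned}
q_{w,\varphi}(y,z)={}&\bigl(r_1+r_3\ind{\{0\}}{z}\bigr)w^2+r_4z\bigl(w+\varphi(y,z)\bigr)^2\\
&+\lambda\varphi(y,z+1)^2+\mu z\varphi(y,z)^2 .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:mart}
Assume \eqref{eq:bounded}, and let $\|w\|<\infty$ and $\varphi\in\cC_0$. Then, for $t\le T$,
\begin{equation}\label{eq:decomp}
\int_0^{\nY_A(t)}w(x)\dd x-\int_0^t(wb+\cS\varphi)(\nY(s))\dd s=\frac{M_n(t)+R_n(t)}{\sqrt n},
\end{equation}
where $\E|R_n|_T\to0$, and $M_n$ is a martingale starting at $0$ with $\E|M_n|_T^2\le C$. Moreover,
\begin{equation}\label{eq:bracket}
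\begin{gathered}
\E\sup_{t\le T}|M_n(t)-M_n(t-)|^2\to0,\\
\E\Bigl|\langle M_n\rangle(t)-\int_0^tq_{w,\varphi}(\nY(s))\dd s\Bigr|\to0 ,
\end{gathered}
\end{equation}
and $\langle M_n\rangle$ is continuous.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:mart}]
Let
\[
\Psi(y,z)=n\int_0^yw(x)\dd x+\sum_{k=1}^z\varphi(y,k).
\]
The functions $w$ and $\varphi(\cdot,k)$ are Lipschitz, uniformly in $k$. So a jump of type $j$ from $(y,z)$ changes $\Psi$ by $d_j+\varepsilon_j$, where $|\varepsilon_j|\le C(1+z)/n$ and
\[
(d_1,\dots,d_5)=\bigl(w,\ \varphi(y,z+1),\ -w,\ -w-\varphi(y,z),\ -\varphi(y,z)\bigr).
\]
(Put $\varepsilon_j=0$ where $\beta_j=0$.) Observe that
\[
|d_j|\le C,\quad \beta_j\le C(1+z),\quad
\sum_j\beta_jd_j=wb+\cS\varphi,\quad \sum_j\beta_jd_j^2=q_{w,\varphi}.
\]
Write $\Psi(\nY(t))$ as the sum of its jumps, compensate each $N_j$, and divide by $n$. This gives \eqref{eq:decomp} with
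\begin{align*}
M_n(t)&=\frac1{\sqrt n}\sum_j\int_0^t(d_j+\varepsilon_j)(\nY(s-))\,\bigl(\mathrm{d}N_j(s)-n\beta_j(\nY(s))\dd s\bigr),\\
R_n(t)&=\sqrt n\int_0^t\sum_j(\beta_j\varepsilon_j)(\nY(s))\dd s-\frac1{\sqrt n}\sum_{k=1}^{\nY_B(t)}\varphi(\nY_A(t),k).
\end{align*}
By Lemma~\ref{lem:fast},
\[
\E|R_n|_T\le\frac C{\sqrt n}\,\E\Bigl[\int_0^T(1+\nY_B(s))^2\dd s+|\nY_B|_T\Bigr]\le Cn^{-1/6}.
\]
The jumps of $M_n$ are at most $Cn^{-1/2}(1+|\nY_B|_T/n)$ in size. By \eqref{eq:isometry}, $\langle M_n\rangle$ is the time integral, along $\nY$, of $\sum_j\beta_j(d_j+\varepsilon_j)^2$. This function differs from $q_{w,\varphi}$ by at most $C(1+z)^3/n$. Lemma~\ref{lem:fast} now gives \eqref{eq:bracket} and $\E\langle M_n\rangle(T)\le C$. Doob's inequality gives $\E|M_n|_T^2\le C$.
\end{proof}

\begin{theorem}[Functional Law of Large Numbers]\label{thm:flln}
Under the assumptions of Section~\ref{sec:model}, $|\nY_A-y_A|_T\to0$ in probability, where $y_A$ solves \eqref{eq:ode}.
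\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:flln}]
We may assume \eqref{eq:bounded}. By Lemma~\ref{lem:stein}, there is $\psi\in\cC_0$ with
\begin{equation}\label{eq:psi}
b+\cS\psi=G .
\end{equation}
Apply Lemma~\ref{lem:mart} with $w=1/G$ and $\varphi=\psi/G$, and put $V_n=M_n+R_n$. Then $wb+\cS\varphi=1$, so \eqref{eq:decomp} reads $\theta(\nY_A(t))-t=n^{-1/2}V_n(t)$. Equivalently,
\begin{equation}\label{eq:clock}
\nY_A(t)=y_A\bigl(t+n^{-1/2}V_n(t)\bigr).
\end{equation}
As $y_A$ is Lipschitz, $\E|\nY_A-y_A|_T\le Cn^{-1/2}\,\E|V_n|_T\le Cn^{-1/2}$.
\end{proof}

\section{Functional Central Limit Theorem}\label{sec:fclt}

Let $W_n=\sqrt n(\nY_A-y_A)$. We first identify the diffusion coefficient of its limit. For each $y$, equation \eqref{eq:psi} determines $\psi(y,1),\psi(y,2),\dots$ recursively, whether or not \eqref{eq:bounded} holds. On writing $\psi(y,z)=F(y,z-1)-F(y,z)$, it becomes the Poisson equation of \cite[Section 4]{EIKR}:
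\[
\lambda\bigl(F(y,z+1)-F(y,z)\bigr)+az\bigl(F(y,z-1)-F(y,z)\bigr)=b(y,z)-G(y).
\]
Define
\[
\sigma(y)=\sum_z\pi_y(z)\,q_{1,\psi}(y,z).
\]
By \eqref{eq:q}, $\int_0^t\sigma(y_A(s))\dd s$ is exactly the general expression for $\Sigma_F(t)$ in the proof of \cite[Theorem 2]{EIKR}. Also $\sigma\ge r_1\ge G$, so $\sigma(y_A(s))>0$ for all $s$. The next lemma serves only to make $\sigma$ explicit.

\begin{lemma}\label{lem:poisson}
For $z\ge1$, the solution of \eqref{eq:psi} is
\[
\psi(y,z)=\frac{r_3(y)g(y,z)-r_4(y)}{a(y)},\qquad\text{where}\quad g(y,z)=\int_0^1u^{z-1}e^{-m(y)u}\dd u .
\]
Furthermore,
\begin{equation}\label{eq:sigma}
\sigma=r_1+r_3e^{-m}+r_4m+\frac{2r_3e^{-m}}{r_4+\mu}\Bigl(r_3e^{-m}\sum_{k\ge1}\frac{m^k}{k\cdot k!}-r_4m\Bigr).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:poisson}]
Fix $y$ and set $g(y,0)=0$. Integrating the derivative of $-u^ze^{-mu}$ over $[0,1]$ gives $\cS(g/a)=\ind{\{0\}}{z}-e^{-m}$. Also $\cS(1/a)=m-z$. Hence the stated $\psi$ satisfies $\cS\psi=G-b$.

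Let $Z$ have law $\pi_y$. Using $\lambda\E[\psi(Z+1)^2]=a\E[Z\psi(Z)^2]$ in \eqref{eq:q}, we find
\begin{align*}
\sigma-(r_1+r_3e^{-m}+r_4m)&=2\E\bigl[Z\psi(Z)\bigl(r_4+a\psi(Z)\bigr)\bigr]\\
&=\frac{2r_3}{a}\bigl(r_3\E[Zg(Z)^2]-r_4\E[Zg(Z)]\bigr).
\end{align*}
Since $\E[Zu^{Z-1}]=me^{m(u-1)}$, we have $\E[Zg(Z)]=me^{-m}$ and
\[
\E[Zg(Z)^2]=me^{-2m}\int_0^1\!\!\int_0^1e^{m(1-u)(1-v)}\dd u\dd v=e^{-2m}\sum_{k\ge1}\frac{m^k}{k\cdot k!}.\qedhere
\]
\end{proof}

Let $\partial G$ be the derivative of $G$. For the smooth rates of \cite[Theorem 2]{EIKR} it exists everywhere. In general it exists almost everywhere. Since $y_A'$ is continuous and positive, $\partial G(y_A(s))$ is then defined for almost every $s\in[0,T]$ and is bounded.

\begin{theorem}[Functional Central Limit Theorem]\label{thm:fclt}
Under the assumptions of Section~\ref{sec:model}, $W_n\Rightarrow W$, where
\begin{equation}\label{eq:W}
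W(t)=G(y_A(t))\int_0^t\frac{\sqrt{\sigma(y_A(s))}}{G(y_A(s))}\dd B(s),
\end{equation}
$B$ is a standard Brownian motion, and $\sigma$ is given by \eqref{eq:sigma}. The process $W$ is a continuous Gaussian semimartingale, and it is the unique solution of
\begin{equation}\label{eq:sde}
W(t)=\int_0^t\partial G(y_A(s))W(s)\dd s+\int_0^t\sqrt{\sigma(y_A(s))}\dd B(s).
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:fclt}]
We may assume \eqref{eq:bounded}. Let $V_n=M_n+R_n$ be as in \eqref{eq:clock}, and put $\gamma=y_A'=G(y_A)$.

\smallskip
\noindent\emph{Convergence of the martingale.}
The function $f=q_{1/G,\,\psi/G}=q_{1,\psi}/G^2$ belongs to $\cC_1$, and $\bar f=\sigma/G^2$. By Lemma~\ref{lem:stein}, $\bar f$ is Lipschitz and $\bar f-f=\cS\chi$ for some $\chi\in\cC_0$. Lemma~\ref{lem:mart} with $w=0$ and $\varphi=\chi$ gives
\[
\E\Bigl|\int_0^t\bigl(f(\nY(s))-\bar f(\nY_A(s))\bigr)\dd s\Bigr|\le Cn^{-1/2}.
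\]
Together with \eqref{eq:bracket} and Theorem~\ref{thm:flln}, this shows that $\langle M_n\rangle(t)\to\int_0^t\bar f(y_A(s))\dd s$ in probability for every $t\le T$. The jumps of $M_n$ are controlled by \eqref{eq:bracket}, so the MCLT (Theorem~\ref{thm:mclt}) applies. Since $\E|R_n|_T\to0$, we obtain
\[
V_n\Rightarrow V,\qquad V(t)=\int_0^t\frac{\sqrt{\sigma(y_A(s))}}{\gamma(s)}\dd B(s).
\]

\smallskip
\noindent\emph{Return to the queue length.}
As $y_A'$ is Lipschitz and $\E|V_n|_T\le C$, identity \eqref{eq:clock} gives
\[
|W_n-\gamma V_n|_T\le Cn^{-1/2}|V_n|_T^2\to0\quad\text{in probability}.
\]
Hence $W_n\Rightarrow\gamma V$, which is the continuous Gaussian process \eqref{eq:W}. The function $\gamma$ is positive and Lipschitz, and $\gamma'=\partial G(y_A)\gamma$ almost everywhere. By the product rule, $\gamma V$ is a semimartingale that solves \eqref{eq:sde}. By the same rule, any solution $\widetilde W$ of \eqref{eq:sde} satisfies $\widetilde W/\gamma=V$, which proves uniqueness.
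\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection*{Notes on the variance formula}
In \cite[Lemma 2]{EIKR}, the solution of the Poisson equation is taken to have the form $F(y,z)=u_1(y)\ind{\{0\}}{z}+u_2(y)z$. For such a function, $F(y,z-1)-F(y,z)$ is constant on $z\ge2$. By Lemma~\ref{lem:poisson}, the true difference is strictly decreasing in $z$ whenever $r_3(y)>0$. At such $y$, no choice of $u_1$ and $u_2$ gives a solution.

The error affects the limit law. Take $\lambda=\mu=1$, $r_1=1$, $r_3(y)=y$ and $r_4=0$. These rates satisfy all the hypotheses of \cite[Theorem 2]{EIKR}, and they give $m=1$ and $G(y)=1-y/e$. Since $\sum_{k\ge1}1/(k\cdot k!)<e-1$, formula \eqref{eq:sigma} yields
\[
\sigma(y)\le1+y/e+y^2/2 .
\]
The formula in \cite[Lemma 2]{EIKR} gives $u_2(y)=y$. The coefficient $\sigma_F$ printed in \cite[Theorem 2]{EIKR} is $r_1+r_3e^{-m}$ plus nonnegative terms, two of which are $\lambda u_2^2(1-\pi_y(0))$ and $\mu u_2^2(m-\pi_y(1))$. Whatever the value of $u_1$, it is therefore at least
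\[
1+y/e+2(1-1/e)y^2\ \ge\ 1+y/e+y^2 .
\]
The solution of \eqref{eq:sde} has variance $\int_0^te^{-2(t-s)/e}\sigma(y_A(s))\dd s$ at time $t$. The printed coefficient thus gives a variance that is strictly too large for every $t>0$.

\subsection*{Notes on the scope of the method}
Theorem~\ref{thm:fclt} covers rates with corners, such as the many-server rate $r_3(y)=\mu_A\min(y,c)$. In the quantum switch setting of \cite[Section 5]{EIKR}, where $r_3=0$, formula \eqref{eq:sigma} reduces to $\sigma=r_1+r_4m$.

The representation \eqref{eq:clock} relies on two features of the model of \cite{EIKR}: there is one slow queue, and its fluid limit does not start at an equilibrium. We make no claim for several slow queues or for a start at a zero of $G$.

\appendix
\section{Additional mathematical details}\label{sec:details}

\subsection{Counting processes}
We use the following properties of integrals against Poisson random measures \cite[Chapter II, Section 3]{IW}. If $H$ is predictable and nonnegative, then $\E\int_0^TH\dd N_j=\E\int_0^TH(s)\,n\beta_j(\nY(s))\dd s$. If $H_1,\dots,H_5$ are predictable and locally bounded, then
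\[
M(t)=\sum_j\int_0^tH_j(s)\bigl(\mathrm{d}N_j(s)-n\beta_j(\nY(s))\dd s\bigr)
\]
is a locally square-integrable martingale with
\begin{equation}\label{eq:isometry}
\langle M\rangle(t)=\sum_j\int_0^tH_j(s)^2\,n\beta_j(\nY(s))\dd s .
\end{equation}
It is a square-integrable martingale on $[0,T]$ if $\E\langle M\rangle(T)<\infty$.

\subsection{Martingale Central Limit Theorem}
The following is a special case of \cite[Chapter 7, Theorem 1.4]{EK}, applied to martingales stopped at $T$.

\begin{theorem}\label{thm:mclt}
Let $M_n$ be square-integrable c\`adl\`ag martingales on $[0,T]$ with $M_n(0)=0$ and with $\langle M_n\rangle$ continuous. Let $c:[0,T]\to\R_+$ be continuous and deterministic. Suppose that $\E\sup_{t\le T}|M_n(t)-M_n(t-)|^2\to0$, and that $\langle M_n\rangle(t)\to\int_0^tc(s)\dd s$ in probability for every $t\le T$. Then $M_n\Rightarrow\int_0^{\cdot}\sqrt{c(s)}\dd B(s)$, where $B$ is a standard Brownian motion.
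\end{theorem}

\end{document}
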